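# Near-Optimal Social-Aware Data Collection from Logarithmically Many Samples of the Gaussian Correlation Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the data collection game of Liao, Chen and Huang, in which a collector picks reporters among $T$ individuals and adds noise to the sum of their data. The data follow the Gaussian correlation model, and reporters care about the privacy of their social contacts. The known optimal strategy requires the entire correlation network. We ask how many past samples of the data can replace it, when the collector knows the social network and the reporters remain fully informed.

For every connected correlation network with nonnegative weights, $O(\varepsilon^{-2}\log^3(2/\varepsilon)\log T)$ samples suffice. With high probability, a polynomial-time algorithm then induces truthful reporting. Up to an additive discretization error, it earns at least the optimal utility for the network with all weights multiplied by $1+\varepsilon$. We also prove that $\Omega(\varepsilon^{-2}\log T)$ samples are necessary in the worst case, for $\varepsilon\le 1/20$ and additive error $\varepsilon$.

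By contrast, estimating the privacy levels under all reporter sets takes $\Omega(T)$ samples, and so does selecting reporters if negative weights are allowed. A summary of the social network, prepared without knowing the correlation network, needs $\Omega(T^2)$ bits.

## 1 INTRODUCTION

When personal data are correlated, a published sum can reveal information about people who contributed nothing to it. Reporters who care about those people may respond by perturbing their reports. Liao, Chen and Huang [1] modeled this situation as a Stackelberg game and found the collector's optimal strategy. She repeatedly removes the reporter who demands the most noise, keeps the best set encountered, and adds just enough noise to make that set truthful.

This strategy takes a correlation network and a social network as input. Correlation weights are not directly observable, so in practice they must be inferred from past data. The direct approach, approximating the covariance matrix in every direction, uses $O(T/\varepsilon^2)$ samples. Each sample contains one value from every individual, so the required history grows with the population.

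The simulations in [1] suggest that much less may suffice. On random correlation networks, a collector who knew only the average weight did almost as well as a fully informed one, whereas imprecise social information was costly. No guarantee accompanies this observation. It leads to two questions: *(1) How many samples does the collector need for an arbitrary correlation network? (2) Can she economize on social information in the same way?*

Our answers are the following.

- *Sensitivity of privacy to the reporter set.* With nonnegative weights, removing reporters lowers all $T$ privacy levels by at most a factor determined by two numbers: the size of the set and the lowest privacy level (Theorem 1).

- *A strategy from logarithmically many samples.* With nonnegative weights and a known social network, $O(\varepsilon^{-2}\log^3(2/\varepsilon)\log T)$ samples give a truthful decision with high probability. Up to a discretization error, it is as good as the optimum under $(1+\varepsilon)$ times stronger correlation (Theorem 2). We assume nothing about degrees or the range of the weights.

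- *A nearly matching lower bound.* For $\varepsilon\le1/20$ and additive error $\varepsilon$, some instances require $\Omega(\varepsilon^{-2}\log T)$ samples (Theorem 3). The sample complexity is therefore $\Theta(\log T)$ at every fixed small accuracy.

- *Limits of the saving.* Learning the privacy levels of all sets needs $\Omega(T)$ samples, as does selection with signed weights (Theorem 4). A summary of the social network that serves every correlation network needs $\Omega(T^2)$ bits (Theorem 5).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 proves the sensitivity bound, Section 5 presents the strategy, and Section 6 gives the lower bounds. Section 7 concludes, and the longer proofs are in Section 8.

## 2 RELATED WORK

The Gaussian correlation model is due to Yang et al. [3]. Liao et al. [1, 2] combined it with social preferences, and Yu et al. [4] studied correlated collection with personalized privacy preferences. We know of no earlier bound on the number of samples that this game requires.

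Logarithmically many Gaussian measurements preserve all pairwise effective resistances [5], a fact that has been used for graph learning [6]. Kelner et al. [7] recover bounded-degree attractive models from logarithmically many samples under a nondegeneracy condition. Kjellson et al. [8] estimate Laplacians from fewer samples than vertices. Our networks may be dense, and we need the variances of large, adaptively chosen sums. By Theorem 4, no estimate built from $o(T)$ samples can be accurate for all such sums.

Adaptive reuse of data is studied in statistics [9] and in sketching [10, 11]. We borrow the following ideas.

- A Gaussian sketch tolerates linearly many adaptive norm queries [11, Section 5.1.1].
- A Gaussian matrix retains a fresh block after adaptive products. Braverman et al. [12] used this for lower bounds.
- Ben-Eliezer et al. [13] charge adaptivity to the number of significant changes in the answer, and Woodruff and Zhou [14] reduce this cost by estimating differences at several scales.
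- Removing many vertices per round speeds up greedy peeling, as in the densest subgraph algorithm of Bahmani et al. [15].

Our work adds two ingredients. Theorem 1 shows that the whole vector of privacy levels changes significantly only a few times. Lemma 1 then makes the number of adaptive queries and $\log T$ contribute additively to the sample size.

## 3 SYSTEM MODEL

Sections 3.1–3.3 recall the game of [1]. Section 3.4 describes what our collector observes.

### 3.1 Problem Setting

The pool $\mathcal T$ has $T$ individuals with data $x_1,\dots,x_T$. In Stage I, the collector chooses a set $M\subseteq\mathcal T$ with $|M|\ge M_{\min}$ and a noise variance $\tau\ge0$. We assume $2\le M_{\min}\le T$. In Stage II, each $j\in M$ adds independent Gaussian noise with a variance $\sigma_j^2$ of his choice.

The published result $z$ is $\sum_{j\in M}x_j$ plus noise of total variance $X=\tau+\sum_{j\in M}\sigma_j^2$. The utilities of reporter $j$ and of the collector are

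$$U_j=B_j(M)-r_dX-\sum_{i\in\mathcal T}s_{ji}\,h\big(\mathrm{Var}(z\mid x_i)\big),\qquad U_g=B_g(M)-r_a\tau-r_g\sum_{j\in M}\sigma_j^2 .$$

Here $S=(s_{ji})\ge0$ is the social network, $r_d>0$, and $r_g>r_a>0$. The benefit $B_g$ is nondecreasing under inclusion. The loss $h$ is positive, decreasing, strictly convex and continuously differentiable on $[0,\infty)$. The example used in [1] is $h(v)=e^{-v}$.

### 3.2 Privacy Loss under the Correlation Model

The correlation network $W=(w_{ij})$ is symmetric, nonnegative and connected, with Laplacian $L$. Given any $x_i$, the other data have density proportional to $\exp(-x^\top Lx/2)$.

On the space $H=\{v\in\mathbb R^T:\sum_jv_j=0\}$ we use the inner product $\langle u,v\rangle=u^\top L^+v$ and its norm $\|\cdot\|$. A dot denotes the ordinary scalar product, and $\mathbf 1_j,\mathbf 1_M$ are indicator vectors. The effective resistance is $R_{ij}=\|\mathbf 1_i-\mathbf 1_j\|^2$. For $a\in\mathbb R^T_{\ge0}$, put

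$$|a|=\sum_ja_j,\qquad y_i(a)=\sum_ja_j(\mathbf 1_j-\mathbf 1_i),\qquad V_i(a)=\|y_i(a)\|^2 .$$

We identify $M$ with $\mathbf 1_M$ and call $V_i(M)$ the *privacy level* of $i$. Write $V=(V_i)_{i\in\mathcal T}$ and $V_{\min}=\min_{i\in\mathcal T}V_i$. Inequalities between vectors are coordinatewise.

**Proposition 1.** *We have $\mathrm{Var}(z\mid x_i)=V_i(M)+X$. For all $a,b\ge0$ and all $i,j,k$,*

$$V_i(a+b)\ge V_i(a)+V_i(b),\qquad R_{jk}\le R_{ij}+R_{ik}.\tag{1}$$

*In particular, $V(M)$ is nondecreasing in $M$.*

*Proof.* Let $L_{-i}$ be $L$ without row and column $i$. Given $x_i$, the differences $x_j-x_i$ have covariance $L_{-i}^{-1}$, whose entries are $\langle\mathbf 1_j-\mathbf 1_i,\mathbf 1_k-\mathbf 1_i\rangle$. This gives the variance formula. The matrix $L_{-i}$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Expanding the squares gives (1). ∎

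**Remark 1.** Proposition 1 of [1] has $\sum_{j\in M}R_{ij}$ in place of $V_i(M)$. That expression omits the conditional covariances between reporters. On the unit-weight path 1–2–3 with $M=\{2,3\}$, it gives 3 for $i=1$, while the variance is 5. We use the exact variance. The equilibrium and selection arguments of [1] are unaffected, since they need only monotonicity in $M$. Remark 3 treats the formula as printed.

### 3.3 Reporting Equilibrium

For a vector $v\ge0$ of privacy levels, reporter $j$'s preferred total noise is

$$\beta_j(v)=\min\Big\{\tau\ge0:\ -\sum_is_{ji}h'(v_i+\tau)\le r_d\Big\}.\tag{2}$$

It is nonincreasing in $v$. Let $\beta(M)=\max_{j\in M}\beta_j(V(M))$.

As in [1], best responses force $X\ge\beta_j(V(M))$ for every $j\in M$, with equality if $\sigma_j^2>0$. The reporters therefore add $(\beta(M)-\tau)^+$ in total, and the collector earns

$$U_W(M,\tau)=B_g(M)-r_a\tau-r_g(\beta(M)-\tau)^+ .$$

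We call a decision $(M,\tau)$ *truthful* if $\tau\ge\beta(M)$. The complete-information optimum is

$$\mathrm{OPT}(W)=\max_{|M|\ge M_{\min}}\big[B_g(M)-r_a\beta(M)\big].$$

The noise level $\bar\beta=\max_j\beta_j(0)$ is truthful for every $M$ and every $W$.

### 3.4 The Collector's Information

The reporters are fully informed, as in [1]. The collector knows everything except $W$. She observes independent *samples* from $\mathcal N(0,L^+)$, that is, past data vectors with their averages subtracted.

**Definition 1.** A decision $(M,\tau)$ with $|M|\ge M_{\min}$ is *$(\varepsilon,\eta)$-optimal* if

$$U_W(M,\tau)\ge\mathrm{OPT}((1+\varepsilon)W)-\eta .$$

Multiplying $W$ by $1+\varepsilon$ divides every privacy level by $1+\varepsilon$. For the exponential loss, this benchmark is close to $\mathrm{OPT}(W)$ itself.

**Proposition 2.** *If $-h'$ is convex, then $\mathrm{OPT}((1+\varepsilon)W)\ge\mathrm{OPT}(W)-\varepsilon r_a\bar\beta$.*

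*Proof.* Let $\theta=1/(1+\varepsilon)$ and $j\in M$. The inequality in (2) holds at $(v,\tau)=(V(M),\beta(M))$ and at $(0,\bar\beta)$. By convexity it holds at $(\theta V(M),\ \theta\beta(M)+(1-\theta)\bar\beta)$. This noise level is at most $\beta(M)+\varepsilon\bar\beta$. ∎

## 4 STAGE II: SENSITIVITY OF PRIVACY TO THE REPORTER SET

Removing a reporter lowers privacy levels, which may cause other reporters to demand more noise. One might fear a long cascade in which each removal exposes a different individual. The next theorem shows that all such changes are paid for by a single potential,

$$\Psi(a)=\ln V_{\min}(a)+4\ln|a| .$$

**Theorem 1.** *Let $W$ be connected and nonnegative. If $M'\subseteq M$ and $|M'|\ge2$, then for every $i\in\mathcal T$,*

$$1\le\frac{V_i(M)}{V_i(M')}\le\Big(\frac{|M|}{|M'|}\Big)^4\frac{V_{\min}(M)}{V_{\min}(M')}=e^{\Psi(M)-\Psi(M')}.$$

*Proof.* The first inequality follows from (1). For the second, take real vectors $\mathbf 1_{M'}\le b\le a\le\mathbf 1_M$. All their privacy levels are positive, because $|M'|\ge2$. Put $\theta=1-|b|/|a|$, and let $o$ minimize $V_o(a)$.

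Expanding $y_i(a)=y_o(a)+|a|(\mathbf 1_o-\mathbf 1_i)$ gives

$$V_i(a)-V_o(a)=|a|F(a),\qquad F(a):=\sum_ja_j(R_{ij}-R_{oj}),$$

and likewise for $b$. The same identity gives

$$|a|\sqrt{R_{io}}\le\sqrt{V_i(a)}+\sqrt{V_o(a)} .\tag{3}$$

Inequality (3) holds for any pair $i,o$. By the triangle inequality in (1), $F(a)-F(b)\le\theta|a|R_{io}$. Hence

$$\begin{aligned}|a|F(a)-|b|F(b)&=\theta|a|F(a)+|b|\big(F(a)-F(b)\big)\\&\le\theta\big(V_i(a)-V_o(a)\big)+\theta\big(\sqrt{V_i(a)}+\sqrt{V_o(a)}\big)^2\le4\theta V_i(a).\end{aligned}$$

Equivalently, $V_i(a)-V_i(b)\le V_o(a)-V_o(b)+4\theta V_i(a)$. We divide by $V_i(a)\ge V_o(a)$, and use $V_o(a)\ge V_o(b)\ge V_{\min}(b)$ and $1-t\le\ln(1/t)$:

$$1-\frac{V_i(b)}{V_i(a)}\le1-\frac{V_{\min}(b)}{V_{\min}(a)}+4\theta\le\Psi(a)-\Psi(b).$$

Now cut the segment from $\mathbf 1_M$ to $\mathbf 1_{M'}$ into equal pieces and sum this inequality over them. The right side telescopes. Since $V_i$ is smooth and positive on the segment, the left side tends to $\ln(V_i(M)/V_i(M'))$ as the pieces shrink. ∎

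The exponent 4 is best possible. Join two groups by a unit edge and let their internal weights tend to infinity. Let $M$ contain $m_1$ members of the first group and $m_2<m_1$ of the second, and let $M'$ contain $m_2$ of each. In the limit $V_{\min}$ is unchanged, while the ratio for a member of the second group is $(m_1/m_2)^2$. Letting $m_1/m_2\to1$ rules out any smaller exponent.

## 5 STAGE I: NEAR-OPTIMAL STRATEGY FROM SAMPLES

Section 5.1 explains how to estimate privacy levels for sets that depend on earlier estimates. Section 5.2 uses these estimates to select the reporters and the noise.

### 5.1 Reusing Samples across Rounds

Theorem 1 will limit the selection to $O(\varepsilon^{-1}\log T)$ rounds. Fresh samples in each round would cost $O(\varepsilon^{-3}\log^2T)$ in total. The next two lemmas reduce this cost.

Neither procedure knows $W$. Queries are *adaptive* if each may depend on all earlier estimates and on randomness independent of the procedure's samples. In both lemmas, $Q\subset H$ is a fixed nonempty finite set and $\delta\in(0,1/2]$.

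**Lemma 1.** *Let $k\ge1$ and $\alpha\in(0,1/2]$. There is an estimator that uses $O(\alpha^{-2}(k+\log(|Q|/\delta)))$ samples and accepts up to $k$ adaptive queries $v_1,v_2,\ldots\in H$. With probability at least $1-\delta$, after each query $v_t$ it estimates $\langle u,v\rangle$ within $\alpha\|u\|\|v\|$ for all $v\in E_t:=\mathrm{span}(v_1,\dots,v_t)$ and all $u\in E_t\cup Q$.*

Call a sequence $y_1,\dots,y_t\in H$ *$\Lambda$-contracting* if $\|y_t\|^2\ge e^{-\Lambda}\|y_1\|^2>0$ and

$$\|y_s-y_{s'}\|^2\le8\big(\|y_s\|^2-\|y_{s'}\|^2\big)\qquad\text{for all }s<s'\le t.\tag{4}$$

**Lemma 2.** *Let $\Lambda\ge1$ be an integer and $\gamma\in(0,1/2]$. There is a tracker that uses $O(\gamma^{-2}\log^3(1/\gamma)(\Lambda+\log(|Q|/\delta)))$ samples and receives up to $\Lambda/\gamma$ adaptive queries $y_1,y_2,\ldots\in H$. With probability at least $1-\delta$, the following holds for every $t$. If $y_1,\dots,y_t$ is $\Lambda$-contracting, the tracker has not halted, and it estimates $\|y_t\|^2$ within $\gamma\|y_t\|^2$ and $\langle y_t,q\rangle$ within $\gamma\|y_t\|\|q\|$ for all $q\in Q$.*

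The proofs are in Sections 8.1 and 8.2.

We take $Q=\{\mathbf 1_o-\mathbf 1_i:o\ne i\}$. For any *reference individual* $o$,

$$V_i(M)=\|y_o(M)\|^2+2|M|\langle y_o(M),\mathbf 1_o-\mathbf 1_i\rangle+|M|^2R_{io}.\tag{5}$$

Together with estimates of the resistances, the single query $y_o(M)$ thus yields estimates of all $T$ privacy levels.

### 5.2 Data Reporter Selection

Fix $\varepsilon\in(0,1]$ and an integer grid size $N\ge1$. Set

$$\rho=\tfrac15\ln(1+\varepsilon),\qquad\gamma=\rho/100,\qquad\Lambda=\lceil\ln(4T^2)\rceil .$$

**Algorithm 1: Reporter selection from samples**

*Input:* three independent batches of samples, the known parameters of the game, and $\bar\beta$.

1. From batch 1, compute the empirical mean $\hat R_{ij}$ of $(x_i-x_j)^2$ for all $i,j$.
2. For each $\tau\in\{0,\bar\beta/N,\dots,\bar\beta\}$ and each ordered pair $j\ne k$, perform the following *run*. Set $M\leftarrow\{l:\hat R_{jl}\le2\hat R_{jk}\}$ and $o\leftarrow j$, and start a new tracker on batch 2. Repeat for $\lceil6\Lambda/\rho\rceil$ rounds, or until $M$ is empty or the tracker halts:
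   - *Estimate.* Query $y_o(M)$. Let $\hat V_i$ be the positive part of (5), evaluated with the tracker's estimates and $\hat R$.
   - *Switch.* If $\hat V_i<\hat V_o/4$ for some $i$, set $o\leftarrow i$.
   - *Peel.* Otherwise, set $M\leftarrow\{l\in M:\beta_l(e^{-4\rho}\hat V)\le\tau\}$ and record $(M,\tau)$.
3. For each recorded pair, compute from batch 3 the empirical means $\tilde V_i(M)$ of $(y_i(M)\cdot x)^2$. Accept the pair if $|M|\ge M_{\min}$ and $\beta_l(e^{-\rho}\tilde V(M))\le\tau$ for all $l\in M$. Also accept $(\mathcal T,\bar\beta)$.
4. Return an accepted pair maximizing $B_g(M)-r_a\tau$.

**Theorem 2.** *Let $W$ be connected and nonnegative, let $S\ge0$, and let $\delta\in(0,1/2]$. With*

$$n=O\big(\varepsilon^{-2}\log^3(2/\varepsilon)\log(T/\delta)+\varepsilon^{-2}\log N\big)$$

*samples, Algorithm 1 returns a truthful, $(\varepsilon,r_a\bar\beta/N)$-optimal decision with probability at least $1-\delta$. The implied constant is absolute. The algorithm uses $\mathrm{poly}(T,N,1/\varepsilon,\log(1/\delta))$ real arithmetic operations and evaluations of $h'$ and $B_g$.*

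The proof is in Section 8.3. It follows the one run that guesses the optimal noise level and the two most distant optimal reporters. That run never removes an optimal reporter, so $\Psi$ can fall by only $O(\log T)$. Some peeling round therefore leaves $\Psi$ almost unchanged. By Theorem 1, it leaves every privacy level almost unchanged, so its survivors are truthful.

Taking $N$ polynomial in $T/\varepsilon$ does not change the order of $n$. Proposition 2 with $N=\lceil1/\varepsilon\rceil$ gives a comparison with the true optimum.

**Corollary 1.** *If in addition $-h'$ is convex, as for $h(v)=e^{-v}$, then $O(\varepsilon^{-2}\log^3(2/\varepsilon)\log(T/\delta))$ samples give, with probability at least $1-\delta$, a truthful decision with utility at least $\mathrm{OPT}(W)-2\varepsilon r_a\bar\beta$.*

**Remark 2.** Suppose all resistances between distinct individuals are known to be within a factor $T^c$ of each other, for a constant $c$. Then one run per $\tau$ suffices, started from $M=\mathcal T$ with $\Lambda=\lceil(c+2)\ln T\rceil$. Computing $\hat R_{io}$ only on demand, the algorithm takes $N(T+\mathrm{nnz}(S))\cdot\mathrm{poly}(\log(TN/\delta),1/\varepsilon)$ operations, where $\mathrm{nnz}(S)$ counts the social ties. For fixed $\varepsilon$ and $N$ this is nearly linear. The exact algorithm of [1] is stated with complexity $O(T^4)$.

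## 6 LOWER BOUNDS

Throughout this section, $h(v)=e^{-v}$, $B_g\equiv0$, $r_a=1$ and $r_g=2$. Then

$$U_W(M,\tau)=-\beta(M)-|\tau-\beta(M)| .\tag{6}$$

The collector may randomize and has unlimited computing power. The testing and information inequalities that we use are standard [18].

### 6.1 Samples of the Correlation Network

**Theorem 3.** *Let $T\ge2$, $0<\varepsilon\le1/20$, $S=I$, $r_d=e^{-2}$ and $M_{\min}=T$. Suppose a collector finds an $(\varepsilon,\varepsilon)$-optimal decision from $n$ samples with probability at least $2/3$, for every connected nonnegative $W$. Then*

$$n\ge\frac{\ln(1+4T/9)}{100\,\varepsilon^2}.$$

Here $\bar\beta=2$, so Theorem 2 with $N=\lceil2/\varepsilon\rceil$ matches this bound within a factor $O(\log^3(2/\varepsilon))$.

*Proof.* Given $d_1,\dots,d_T>0$, let $w_{jl}=(d_jd_l\sum_i1/d_i)^{-1}$. Then $x^\top Lx=\min_c\sum_j(x_j-c)^2/d_j$. A sample therefore consists of independent $\mathcal N(0,d_j)$ variables minus their average. We reveal the independent variables themselves, which only helps the collector. In this network,

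$$V_j(\mathcal T)=(T-1)^2d_j+\sum_{l\ne j}d_l,\qquad\beta(\mathcal T)=(2-V_{\min}(\mathcal T))^+ .$$

Under the null hypothesis, all $d_j$ equal $1/(T(T-1))$, so $\beta(\mathcal T)=1$. Under the alternative, $d_J$ is multiplied by $1-\kappa$, where $\kappa=10\varepsilon$ and $J$ is uniform. Then $V_J(\mathcal T)\le1-\kappa/2$ and $\beta(\mathcal T)\ge1+5\varepsilon$.

In both cases $V_{\min}(\mathcal T)\le1$, so $\mathrm{OPT}((1+\varepsilon)W)\ge-\beta(\mathcal T)-\varepsilon$. By (6), an $(\varepsilon,\varepsilon)$-optimal decision has $|\tau-\beta(\mathcal T)|\le2\varepsilon$, which identifies the hypothesis. The two laws of the data thus have total variation distance at least $1/3$. Their chi-square divergence is then at least $4/9$.

Let $Z_J$ be the likelihood ratio for a fixed $J$. Under the null hypothesis, $\mathbb E Z_J^2=(1-\kappa^2)^{-n/2}$, and $\mathbb E Z_JZ_{J'}=1$ for $J\ne J'$. Since $\kappa\le1/2$,

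$$\frac49\le\frac{(1-\kappa^2)^{-n/2}-1}{T}\le\frac{e^{n\kappa^2}-1}{T}.$$

Solving for $n$ completes the proof. ∎

**Remark 3.** With the formula $\sum_{j\in M}R_{ij}$ printed in [1], the sample complexity is exactly $\Theta(\varepsilon^{-2}\log T)$. The proof above applies with null value $d_j=1/(2(T-1))$. For the upper bound, $O(\varepsilon^{-2}\log T)$ samples give $R/(1+\varepsilon)\le e^{-\rho}\hat R\le R$ with high probability. One then runs the algorithm of [1] on $e^{-\rho}\hat R$.

### 6.2 Learning All Privacy Levels, and Signed Weights

The next result shows that Theorem 2 cannot be obtained by first learning a uniformly accurate model. It also shows that the sign condition on $W$ is essential.

**Theorem 4.** *Let $T\ge5$ be odd. Each of the following tasks needs at least $(T-1)/768-1$ samples, if it must succeed with probability $2/3$ on every instance.*

*(a) For connected nonnegative $W$, estimate $V_i(M)$ within a factor $1.1$ simultaneously for all $i$ and $M$.*

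*(b) Find a $(1,1)$-optimal decision when $W$ may have negative entries, with $L$ still positive definite on $H$. This holds for one fixed social network with $\bar\beta=4$.*

*Proof.* Let $k=T-1$ and number the individuals $0,1,\dots,k$. Choose a uniform subset $A\subset\{1,\dots,k\}$ of size $k/2$. Let $\omega_j=1$ for $j\in A$ and $\omega_j=-1$ for the other $j\ge1$. For $u\in\mathbb R^k$, write $u(M)=\sum_{j\in M\setminus\{0\}}u_j$.

Give $(x_j-x_0)_{j\ge1}$ the covariance $k^{-1}(I+32uu^\top/k)$, with $u=\mathbf 1_A$ in (a) and $u=\omega$ in (b). Inverting it gives the weights

$$w_{jl}=kc\,u_ju_l,\qquad w_{j0}=k\Big(1-c\,u_j\sum_lu_l\Big),\qquad c=\frac{32}{k+32\,u\cdot u}.$$

For $u=\mathbf 1_A$ these are nonnegative and every $w_{j0}$ is positive, since $ck/2=16/17$. In both cases,

$$V_0(M)=\frac{|M\setminus\{0\}|}{k}+\frac{32\,u(M)^2}{k^2},\qquad V_0(A)=8.5 .$$

We first show that each task yields a set $M$ with $|\omega(M)|\ge k/4$.

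In (a), maximize the estimate of $V_0$ over subsets of $\{1,\dots,k\}$ of size $k/2$. The maximizer has $V_0(M)\ge8.5/1.21>7$. Hence $|M\cap A|>0.45k$ and $\omega(M)>0.4k$.

In (b), let $s_{j0}=1$ for all $j$, and let all other social weights be zero. Take $r_d=e^{-4}$ and $M_{\min}=2$. Then $\beta(M)=(4-V_0(M))^+$, and the set $A$ shows that $\mathrm{OPT}(2W)=0$. By (6), a $(1,1)$-optimal decision has $V_0(M)\ge3$. Hence $|\omega(M)|\ge k/4$.

Now compare with an experiment in which the covariance is $I/k$, independently of $A$. There the output is independent of $A$. Hoeffding's inequality for sampling without replacement [17] bounds the probability of $|\omega(M)|\ge k/4$ by $2e^{-k/32}$.

Each sample contributes at most $16(u\cdot u)/k\le16$ to the Kullback–Leibler divergence of the true experiment from this one. The data processing inequality gives

$$16n\ge\tfrac23\big(k/32-\ln2\big)-\ln2,$$

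which implies the bound. ∎

### 6.3 Summaries of the Social Network

The samples in Theorem 2 are gathered without reference to $S$, and at fixed accuracy they contain $O(\log T)$ real numbers per individual. We now exchange the roles of the two networks.

**Theorem 5.** *Let $T$ be even and large, $r_d=e^{-2}$ and $M_{\min}=T/2$. Suppose that $S\in\{0,1\}^{T\times T}$ is encoded in $b$ bits, possibly at random, without knowledge of $W$. Suppose that, for every $S$ and every connected nonnegative $W$, a collector given $W$ and the encoding finds a $(1,1)$-optimal decision with probability at least $2/3$. Then $b\ge(2/3-o(1))T^2$.*

*Proof.* Draw the columns of $S$ independently and uniformly among vectors with exactly $T/2$ ones. Let $W$ be the star with center $i$ and edge weights $T^{3/2}$. The differences $x_l-x_i$ are independent with variance $T^{-3/2}$. For $|M|\ge T/2$ and $l\ne i$, this gives

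$$V_i(M)\le T^{-1/2},\qquad V_l(M)\ge(T/2-1)^2T^{-3/2}\ge\sqrt T/5 .$$

A reporter with $s_{ji}=0$ demands no noise, even under $2W$, because $Te^{-\sqrt T/10}\le e^{-2}$ for large $T$. Thus $\mathrm{OPT}(2W)=0$. A reporter with $s_{ji}=1$ has $\beta_j\ge2-T^{-1/2}>1$ under $W$. By (6), a $(1,1)$-optimal decision must select exactly $\{j:s_{ji}=0\}$.

Each column can therefore be decoded from the encoding with probability at least $2/3$. Fano's inequality and the independence of the columns give $b\ge T\big(\tfrac23\log_2\binom T{T/2}-1\big)$. ∎

## 7 CONCLUSION

With nonnegative correlation weights and a known social network, the collector needs $\Theta(\log T)$ samples at any fixed small accuracy. This is exponentially fewer than she would need to learn the privacy levels under all reporter sets. A general-purpose summary of the social network, in contrast, needs $\Omega(T)$ bits per individual. These results give a worst-case counterpart to the asymmetry seen in the simulations of [1].

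A factor $O(\log^3(2/\varepsilon))$ remains between Theorems 2 and 3. We have also treated the past samples as available and unperturbed. A natural next step is to account for the privacy cost of gathering them.

## 8 APPENDIX

### 8.1 Proof of Lemma 1

**The estimator.** Use two batches of $n$ samples. Let $Gv$ and $G'v$ list the values $v\cdot x$ over the first and second batch. In an orthonormal basis of $H$, these maps are independent matrices with independent $\mathcal N(0,1)$ entries.

Ignore any query in the span of earlier queries. Apply Gram–Schmidt in $\mathbb R^n$ to $Gv_1,Gv_2,\dots$ to obtain $p_1,p_2,\dots$, and define $p'_1,p'_2,\dots$ likewise from $G'$. After $t$ queries, put

$$\Phi_G(v)=n^{-1/2}(p_s\cdot Gv)_{s\le t},\qquad\Phi_{G'}(v)=n^{-1/2}(p'_s\cdot G'v)_{s\le t}.$$

For $u,v\in E_t$ and $q\in Q$, estimate $\langle u,v\rangle$ by $\Phi_G(u)\cdot\Phi_G(v)$, and estimate $\langle q,v\rangle$ by $\Phi_{G'}(q)\cdot\Phi_G(v)$.

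**Conditioning.** For the analysis, let $f_1,f_2,\dots$ be the Gram–Schmidt basis of the queries in $H$, and let $\Phi(v)=(\langle f_s,v\rangle)_{s\le t}$. Then $\langle u,v\rangle=\Phi(u)\cdot\Phi(v)$ whenever $v\in E_t$. We may assume $k\le T-1$ and pad the sequence to exactly $k$ independent queries.

The vectors $p_s$ and $p'_s$ are also obtained by applying Gram–Schmidt to $(Gf_s)$ and $(G'f_s)$. At step $s$, reveal $Gf_s$, then $G'f_s$, and then $G'^\top p'_s$, where the adjoint is taken with respect to $\langle\cdot,\cdot\rangle$. All estimates are functions of the revealed vectors. After we condition on the outside randomness, so is the next query.

We use the following fact. Suppose that products of a standard Gaussian matrix with right vectors spanning $E$ and left vectors spanning $P$ have been revealed adaptively. Then the block from $E^\perp$ to $P^\perp$ is conditionally standard Gaussian. This follows by induction. In suitable orthonormal bases, a new product reveals only known quantities and one row or column of the current block, and the rest of the block is independent of that row or column.

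**First batch.** Given the past, $Gf_l$ is standard Gaussian in $\mathbb R^n$. Let $\Gamma_{sl}=n^{-1/2}p_s\cdot Gf_l$. This matrix is upper triangular. Its entries above the diagonal are independent $\mathcal N(0,1/n)$ variables, and $n\Gamma_{ll}^2$ has law $\chi^2_{n-l+1}$. For $v\in E_t$, the vector $\Phi_G(v)$ is the leading $t\times t$ block of $\Gamma$ applied to $\Phi(v)$. Hence

$$\|\Phi_G(v)-\Phi(v)\|_2\le\|\Gamma-I\|_{\mathrm{op}}\|v\| .\tag{7}$$

**Second batch.** Let $\kappa_s=p'_s\cdot G'f_s$. By the fact above, $\kappa_s^2$ has law $\chi^2_{n-s+1}$. Since $p'_s$ is orthogonal to $G'f_l$ for $l<s$,

$$G'^\top p'_s=\kappa_sf_s+\xi_s,$$

where $\xi_s$ is standard Gaussian on $E_s^\perp$ given everything revealed before it.

For a fixed $q$, the variable $\langle\xi_s,q\rangle$ is thus conditionally centered Gaussian with variance at most $\|q\|^2$. Normalizing these variables one at a time gives a standard Gaussian vector $g^q\in\mathbb R^k$ with $|\langle\xi_s,q\rangle|\le\|q\||g^q_s|$. (When the variance is zero, use an independent normal variable.) Therefore

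$$\|\Phi_{G'}(q)-\Phi(q)\|_2\le\Big(\max_s\big|\kappa_s/\sqrt n-1\big|+\|g^q\|_2/\sqrt n\Big)\|q\| .\tag{8}$$

**Concentration.** We use two standard bounds [16, Theorems 3.1.1 and 4.4.5]. For an absolute constant $C$, each of the following holds with probability at least $1-2e^{-\lambda^2}$:

- a standard Gaussian vector in $\mathbb R^m$ has norm within $C\lambda$ of $\sqrt m$;
- a $k\times k$ matrix with independent entries, each $\mathcal N(0,1)$ or zero, has operator norm at most $C(\sqrt k+\lambda)$.

Take $n=\lceil C'\alpha^{-2}(k+\ln(|Q|/\delta))\rceil$ with $C'$ large. By a union bound, with probability at least $1-\delta$, the quantities $\|\Gamma-I\|_{\mathrm{op}}$, $\max_s|\kappa_s/\sqrt n-1|$ and $\max_q\|g^q\|_2/\sqrt n$ are all at most $\alpha/10$.

On this event, (7) and (8) give relative errors of at most $\alpha/10$ and $\alpha/5$, for all $t$ at once. Since $\|\Phi(u)\|_2\le\|u\|$, each inner product is estimated within $(\alpha/10+\alpha/5+\alpha^2/50)\|u\|\|v\|\le\alpha\|u\|\|v\|$. ∎

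### 8.2 Proof of Lemma 2

The construction follows the multiscale idea of [14], with Lemma 1 as the estimator at each scale.

**The tracker.** Let $K=\lceil\log_2(16/\gamma)\rceil$. We run $K+2$ estimators from Lemma 1 on disjoint samples, each with failure probability $\delta/(K+2)$. For each one, the samples of the others count as outside randomness.

A *coarse* estimator, with $\alpha=1/2$ and capacity $\lceil\Lambda/\gamma\rceil$, receives every query. Let $\nu(v)^2$ denote its estimate of $\|v\|^2$.

Each level $\ell=0,\dots,K$ keeps an *anchor* $z_\ell$, initially $y_1$. Put $z_{-1}=0$. When $y=y_t$ arrives, we replace $z_\ell$ by $y$ if $\nu(y-z_\ell)>2^{-\ell}\nu(y)$.

The estimator of level $\ell$ receives every new anchor of levels $\ell$ and $\ell-1$. Its capacity and accuracy are

$$k_\ell=82\cdot4^\ell\Lambda,\qquad\alpha_\ell=\frac{2^\ell\gamma}{72(K+1)}<\frac12 .$$

The tracker halts if a capacity would be exceeded. Otherwise it answers with estimates of

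$$\|z_K\|^2=\sum_{\ell=0}^K\langle z_\ell-z_{\ell-1},z_\ell+z_{\ell-1}\rangle,\qquad\langle z_K,q\rangle=\sum_{\ell=0}^K\langle z_\ell-z_{\ell-1},q\rangle,\tag{9}$$

taking the $\ell$th term from level $\ell$.

Assume from now on that all estimators succeed and that $y_1,\dots,y_t$ is $\Lambda$-contracting.

**Capacity.** The coarse estimator distorts ratios of norms by at most $\sqrt3<2$. A replacement at level $\ell$ therefore implies $\|y-z_\ell\|>2^{-\ell-1}\|y\|$. By (4), the old anchor satisfies $\|z_\ell\|^2\ge(1+4^{-\ell}/32)\|y\|^2$.

Each replacement thus lowers $\ln\|z_\ell\|^2$ by at least $4^{-\ell}/64$. Level $\ell$ has at most $65\cdot4^\ell\Lambda$ anchors in total, so no capacity is exceeded.

**Accuracy.** After the replacements, $\|y-z_\ell\|\le2^{1-\ell}\|y\|$ for every $\ell$. Hence

$$\|z_\ell-z_{\ell-1}\|\le6\cdot2^{-\ell}\|y\|,\qquad\|z_\ell+z_{\ell-1}\|\le6\|y\| .$$

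The first sum in (9) is estimated within $\sum_\ell36\cdot2^{-\ell}\alpha_\ell\|y\|^2=\gamma\|y\|^2/2$, and the second within $\gamma\|y\|\|q\|/12$.

Also $\|y-z_K\|\le\gamma\|y\|/8$ and $\|y+z_K\|\le4\|y\|$. Passing from $z_K$ to $y$ adds errors of at most $\gamma\|y\|^2/2$ and $\gamma\|y\|\|q\|/8$. This gives the stated accuracy.

**Sample size.** The levels together use

$$\sum_{\ell=0}^KO\Big(\frac{K^2}{4^\ell\gamma^2}\big(4^\ell\Lambda+\log(K|Q|/\delta)\big)\Big)=O\Big(\frac{K^3}{\gamma^2}\big(\Lambda+\log(|Q|/\delta)\big)\Big)$$

samples. This bound also covers the coarse estimator. ∎

### 8.3 Proof of Theorem 2

Let $M^*$ be optimal for $(1+\varepsilon)W$, and let

$$\tau^*=\max_{l\in M^*}\beta_l\big(V(M^*)/(1+\varepsilon)\big)\le\bar\beta .$$

Let $\tau$ be the smallest grid point with $\tau\ge\tau^*$. Choose $j,k\in M^*$ maximizing $D:=R_{jk}$. We analyze the run with parameters $(\tau,j,k)$, which do not depend on the samples.

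**Good events.** We require three events, each with failure probability at most $\delta/3$.

1. Every $\hat R_{il}$ is within $\gamma R_{il}$ of $R_{il}$.
2. The tracker of the chosen run satisfies Lemma 2. The run makes at most $\lceil6\Lambda/\rho\rceil\le\Lambda/\gamma$ queries and uses no information from other runs.
3. Every set recorded in any run satisfies $e^{-\rho}V(M)\le\tilde V(M)\le e^\rho V(M)$.

The recorded sets are independent of batch 3, and there are at most $(N+1)T^2\lceil6\Lambda/\rho\rceil$ of them. Chi-square concentration and a union bound give events 1 and 3 with $O(\varepsilon^{-2}\log(TN/(\varepsilon\delta)))$ samples. Adding the samples of Lemma 2 gives the stated $n$. Assume that all three events hold.

**Accepted pairs are truthful.** An accepted recorded pair $(M,\tau')$ satisfies $\beta_l(V(M))\le\beta_l(e^{-\rho}\tilde V(M))\le\tau'$ for all $l\in M$. The pair $(\mathcal T,\bar\beta)$ is always truthful. So the quantity maximized in step 4 is the collector's actual utility.

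**The initial set.** Let $M_t$ and $o_t$ be the state at the start of round $t$, and let $y_t=y_{o_t}(M_t)$ be the query of that round. By (1), every $M\supseteq M^*$ and every $i$ satisfy

$$V_i(M)\ge R_{ij}+R_{ik}\ge D .\tag{10}$$

For $l\in M^*$, we have $\hat R_{jl}\le(1+\gamma)D\le2\hat R_{jk}$. Hence $M^*\subseteq M_1$. For $l\in M_1$, we have $R_{jl}\le2(1+\gamma)D/(1-\gamma)\le4D$. Hence

$$\|y_1\|^2=V_j(M_1)\le\Big(\sum_{l\in M_1}\sqrt{R_{jl}}\Big)^2\le4T^2D\le e^\Lambda D .\tag{11}$$

**The invariant.** We show by induction that $M^*\subseteq M_t$ and that $y_1,\dots,y_t$ is $\Lambda$-contracting. This holds for $t=1$. Assume it for $t$, and write $o=o_t$ and $V_i=V_i(M_t)$. By Lemma 2, (5) and (3),

$$|\hat V_o-V_o|\le\gamma V_o,\qquad|\hat V_i-V_i|\le\gamma\big(\sqrt{V_o}+|M_t|\sqrt{R_{io}}\big)^2\le\gamma\big(2\sqrt{V_o}+\sqrt{V_i}\big)^2 .\tag{12}$$

Note that $\gamma<1/500$. There are two cases.

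*The round is a switch.* Any $i$ with $V_i\ge V_o/2$ has $\hat V_i\ge(1-15\gamma)V_o/2>\hat V_o/4$, so it is not chosen. Thus $\|y_{t+1}\|^2\le\|y_t\|^2/2$, and the set is unchanged.

*The round is a peel.* Any $i$ with $V_i<V_o/9$ would have $\hat V_i\le(1+49\gamma)V_o/9<\hat V_o/4$ and would trigger a switch. So $V_o\le9V_i$ for all $i$. Then (12) gives $|\hat V_i-V_i|\le49\gamma V_i\le\rho V_i/2$, and therefore

$$e^{-\rho}V(M_t)\le\hat V\le e^\rho V(M_t).\tag{13}$$

It follows that $e^{-4\rho}\hat V\ge e^{-5\rho}V(M^*)=V(M^*)/(1+\varepsilon)$. Every member of $M^*$ survives the round.

In both cases $M^*\subseteq M_{t+1}$ and $\|y_{t+1}\|\le\|y_t\|$. By (10) and (11), $\|y_{t+1}\|^2\ge e^{-\Lambda}\|y_1\|^2$.

It remains to check (4) for $s<s'\le t+1$. If no switch lies between the two queries, then $y_s-y_{s'}=y_{o_s}(M_s\setminus M_{s'})$, and (1) gives (4) with constant 1. Otherwise $\|y_{s'}\|^2\le\|y_s\|^2/2$, so

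$$\|y_s-y_{s'}\|^2\le4\|y_s\|^2\le8\big(\|y_s\|^2-\|y_{s'}\|^2\big).$$

This completes the induction. In particular, the run does not end early.

**A round with little change.** Each switch at least halves $\|y_t\|^2$, so there are fewer than $2\Lambda$ switches. The potential $\Psi(M_t)$ is nonincreasing. By (10) and (11), it falls by at most $\Lambda+4\ln T\le3\Lambda$ over the run. At most $3\Lambda/\rho$ peels can therefore lower it by more than $\rho$.

Since $2\Lambda+3\Lambda/\rho<6\Lambda/\rho$, some peel, from $M_t$ to $M'=M_{t+1}$, lowers $\Psi$ by at most $\rho$. Event 3, Theorem 1 and (13) give, in this order,

$$e^{-\rho}\tilde V(M')\ge e^{-2\rho}V(M')\ge e^{-3\rho}V(M_t)\ge e^{-4\rho}\hat V .$$

Every member of $M'$ passed the peeling test, so it also passes the test in step 3. Moreover, $|M'|\ge|M^*|\ge M_{\min}$. Thus $(M',\tau)$ is accepted, and the returned decision earns at least

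$$B_g(M')-r_a\tau\ge B_g(M^*)-r_a\tau^*-r_a\bar\beta/N=\mathrm{OPT}((1+\varepsilon)W)-r_a\bar\beta/N .$$

Finally, each test $\beta_l(v)\le\tau$ is one evaluation of the inequality in (2), and the estimators perform only linear algebra on the samples. This gives the stated running time. ∎
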